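\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\Lam}{\pmb{\Lambda}}
\newcommand{\Del}{\pmb{\Delta}}
\newcommand{\Sb}{{\bar S}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Equality in a Nonlinear Matrix Entropy-Power Inequality and Blind Extraction from Distorted Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
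\maketitle

\begin{abstract}
The matrix entropy-power inequality is extended to nonlinear mixtures of independent real sources whose level sets follow the sign patterns of the null space of a matrix. In terms of mutual information, it holds for all sources without atoms, with no smoothness or moment assumption. Equality holds exactly when the mixture is a function of the corresponding linear mixture of the Gaussianized sources, and the deficit bounds the mean-square error in recovering that linear mixture. The linear case yields the equality theorem of Rioul and Zamir assuming only finite entropies. The inequality is applied to the blind extraction of one source under a small nonlinear distortion.
\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_n)^t$ be a vector of independent real random variables (the sources), and let $\A$ be an $m\times n$ matrix of rank $m$, where $1\le m<n$. For sources with finite differential entropies, the matrix entropy-power inequality (EPI) of Zamir and Feder~\cite{ZF} reads
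\begin{equation}\label{mepi}
h(\A X)\ge h(\A X^*),
\end{equation}
where the $X_j^*$ are independent normal variables of variances $\sigma_j^2=N(X_j)=e^{2h(X_j)}/2\pi e$. Shannon's EPI~\cite{Shannon} is the case $m=1$, $n=2$.

A source is \emph{present} in $\A X$ if its column in $\A$ is nonzero, and \emph{recoverable} if it is a linear function of $\A X$. Rioul and Zamir~\cite[Thm.~1]{RZ} showed that~\eqref{mepi} is an equality exactly when every present, unrecoverable source is normal. They assumed densities that are continuous and positive inside a support interval. Aras, Courtade and Zhang~\cite{ACZ} obtained the same condition for all sources with finite entropies and second moments, as part of their description of the extremizers of the Anantharam--Jog--Nair inequality~\cite{AJN}. For the two-term EPI, the moment assumption was removed in~\cite{GK,EGK}, and quantitative stability was proved under log-concavity assumptions in~\cite{CFP,EM}. All of these results concern \emph{linear} mixtures. The closest nonlinear result known to us, the nonlinear Brascamp--Lieb inequality~\cite{BBBCF}, is local and loses a factor $1+\varepsilon$.

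Inequality~\eqref{mepi} can, however, be written in a form that makes sense for any mixture. For a set $S\subset\{1,\ldots,n\}$ of size $m$, let $\Sb$ be its complement and $\A_S$ the submatrix with columns in $S$. Let $|\cdot|$ denote the absolute determinant. We call $S$ a \emph{basis} if $|\A_S|\neq0$, and sums over $S$ range over bases unless stated otherwise. By the Cauchy--Binet formula, the weights
\begin{equation}
w_S(\A)=|\A_S|^2/|\A\A^t|
\end{equation}
sum to one. Define the \emph{deficit} of a mixture $W=F(X)$ by
\begin{equation}\label{deficit}
\delta_\A(W)=\sum_S w_S(\A)\Bigl[I(W;X_\Sb)+\tfrac12\log w_S(\A)\Bigr].
\end{equation}
With $\B=\A\diag(\sigma_1,\ldots,\sigma_n)$ one has $\delta_\B(\A X)=h(\A X)-h(\A X^*)$; see Corollary~\ref{cor-h}.

In this paper, we show that the inequality and its equality case depend only on an order property of the level sets of $F$, which we call $\A$-monotonicity. For every such $F$ and all sources without atoms, we prove that $\delta_\A(W)\ge0$. Equality holds if and only if $W$ is a function of $\A G$, where $G_j$ is the standard normal variable obtained from $X_j$ by a monotone change of variable. Thus equality determines the form of the mixing map, and the sources must be normal in the coordinates where that map is linear. We also prove a stability bound that is linear in the deficit, with a constant depending on $\A$. For linear $F$ we recover the theorem of~\cite{RZ} with no assumption beyond finite entropies.

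For totally unimodular $\A$ the inequality can be put as a sum of entropy powers. For example, if $F:\R^n\to\R$ is $C^1$ and strictly increasing in each variable, and the sources have finite entropies, then
\begin{equation}\label{scalar}
N\bigl(F(X)\bigr)\ge\sum_{j=1}^n N(X_j)\,e^{2\E\log|\partial_jF(X)|}
\end{equation}
whenever the expectations are finite. We apply this to blind extraction from distorted mixtures. Complex sources are not treated.

Throughout, logarithms are natural, $k=n-m$, and $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for matrices).

\section{A Proof of the Nonlinear Matrix EPI by Transport}\label{sec-proof}

\begin{definition}\label{def}
A Borel map $F:\Omega\to\R^m$ on a Borel set $\Omega\subset\R^n$ is \emph{$\A$-monotone} if, whenever $F(x)=F(x')$, there is a vector $z$ with
\begin{equation}\label{signs}
\A z=0,\qquad \sgn z_j=\sgn(x_j-x'_j)\quad\text{for all } j.
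\end{equation}
Here $\sgn 0=0$.
\end{definition}

\begin{remark}\label{rem-inv}
The property is unchanged if $\A$ is replaced by $\Lm\A\Lam$, with $\Lm$ invertible and $\Lam$ positive diagonal. It is also preserved by a strictly increasing change of each variable $x_j$. Sign conditions of this kind are familiar in the study of injectivity~\cite{Muller}.
\end{remark}

\begin{remark}\label{rem-ex}
Besides $F(x)=\A x$, the following maps are $\A$-monotone.
\begin{itemize}
\item For $\A=(1,\ldots,1)$, every Borel function on a product of intervals that is strictly increasing in each variable. Indeed, if $F(x)=F(x')$ and $x\ne x'$, then $x-x'$ has entries of both signs.
\item Every Borel solution $y=F(x)$ of an equation $\sum_j a_j\psi_j(x_j,y)=0$, where the $a_j$ are the columns of $\A$ and each $\psi_j$ is strictly increasing in $x_j$. Take $z_j=\psi_j(x_j,y)-\psi_j(x_j',y)$. This covers regression M-estimators with a differentiable, strictly convex loss.
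\item Every $C^1$ map on a convex open set such that all averages of its Jacobian matrix along segments have maximal minors of the same signs as those of $\A$. Indeed, $x-x'$ is a null vector of such an average, and the signs of the maximal minors determine the sign patterns of the null vectors~\cite[Ch.~3]{OM}. If no maximal minor of $\A$ vanishes, this includes all $C^1$ maps whose Jacobian is uniformly close enough to $\A$.
\end{itemize}
\end{remark}

In Sections~\ref{sec-proof}--\ref{sec-sum}, the sources are independent and have no atoms, $X\in\Omega$ almost surely (a.s.), $F$ is $\A$-monotone, and $W=F(X)$.

\begin{theorem}\label{thm-ineq}
Under these assumptions, $\delta_\A(W)\ge0$.
\end{theorem}

Some condition on the level sets is needed. If $X_1,X_2$ are uniform on $(0,1)$ and $W=X_1+X_2 \bmod 1$, then $W$ is independent of each source, and $\delta_{(1,1)}(W)=-\frac12\log2$.

We borrow the transport from normal variables, and the completion of $\A$ by a complementary matrix, from~\cite{Rioul,RZ}. Those proofs condition on the complementary variables. We condition on the mixture instead, and work on each of its level sets. There we use a Lipschitz parametrization in the manner of Minty~\cite{Minty}, and a Cauchy--Binet expansion as in Barthe's proof of the Brascamp--Lieb inequality~\cite{Barthe}. The theorem is trivial if some term of~\eqref{deficit} is infinite, so we assume that all of them are finite.

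\subsection{Normalize and complete the matrix}

Row operations change neither the null space nor the weights, so we may assume $\A\A^t=\I_m$. Let $\A'$ be a $k\times n$ matrix whose rows form an orthonormal basis of $\ker\A$. Then $\ker\A'$ is the row space of $\A$. Complementary minors of an orthogonal matrix agree up to sign, so
\begin{equation}\label{jacobi}
|\A'_\Sb|=|\A_S|=\sqrt{w_S},\qquad w_S=w_S(\A),
\end{equation}
for every $S$ of size $m$. Let $w_{\min}$ be the smallest weight of a basis, and put $\kappa=w_{\min}^{-1/2}$.

\subsection{Transport the sources to normal variables}

Let $P_j$ be the distribution function of $X_j$, and $\Phi$ the standard normal one. Since $P_j$ is continuous, the \emph{normal scores}
\begin{equation}
G_j=\Phi^{-1}\bigl(P_j(X_j)\bigr)
\end{equation}
are independent standard normal variables. Moreover $X_j=T_j(G_j)$ a.s., where $T_j=P_j^{-1}\circ\Phi$ is left-continuous and strictly increasing. Write $T(g)=(T_1(g_1),\ldots,T_n(g_n))^t$.

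Then $I(W;X_\Sb)=I(W;G_\Sb)$ and $W=F(T(G))$ a.s. By Remark~\ref{rem-inv}, the map $F\circ T$ is $\A$-monotone on $T^{-1}(\Omega)$. The vectors
\begin{equation}\label{UV}
U=\A G,\qquad V=\A'G
\end{equation}
are independent and standard normal.

\subsection{Bound the admissible matrices}

For an $n\times k$ matrix $\M$, let $\M_\Sb$ be the submatrix with rows in $\Sb$. Call $\M$ \emph{admissible} if
\begin{itemize}
\item $\A'\M=\I_k$;
\item $\det\A'_\Sb\,\det\M_\Sb\ge0$ for every basis $S$;
\item $\det\M_\Sb=0$ for every other set $S$ of size $m$.
\end{itemize}
Put $r_S(\M)=\sqrt{w_S}\,|\M_\Sb|$. The bound by $\kappa^2$ below is a version of the classical bound on scaled projections~\cite{Stewart}.

\begin{lemma}\label{lem-adm}
If $\M$ is admissible, then $r=(r_S(\M))_S$ is a probability vector and
\begin{equation}
\|\A\M\|^2\le\kappa^2\min\{1,\,D(w\|r)\},
\end{equation}
where $D(w\|r)=\sum_S w_S\log(w_S/r_S)$.
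\end{lemma}
\begin{IEEEproof}
By Cauchy--Binet and~\eqref{jacobi}, $\sum_S r_S=\det(\A'\M)=1$. Since $\A^t\A+\A'^t\A'=\I_n$, we have $\M^t\M=\I_k+(\A\M)^t(\A\M)$. Cauchy--Binet now gives
\begin{equation}
1+\|\A\M\|^2\le\det(\M^t\M)=\sum_S\frac{r_S^2}{w_S}.
\end{equation}
The last sum is at most $\kappa^2$. It also equals $1+\sum_S(r_S-w_S)^2/w_S$. The differences $r_S-w_S$ sum to zero, so
\[
\sum_S(r_S-w_S)^2\le\tfrac12\Bigl(\sum_S|r_S-w_S|\Bigr)^2\le D(w\|r)
\]
by Pinsker's inequality.
\end{IEEEproof}

\subsection{Parametrize the level sets}

We use four standard facts~\cite{Federer}. A Lipschitz map from a subset of $\R^k$ to $\R^m$ extends to $\R^k$ with the same constant (Kirszbraun). It is differentiable almost everywhere (Rademacher). Almost every point of a measurable set is a point of density one. The change of variable formula holds for Lipschitz maps that are injective on the domain of integration.

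\begin{lemma}\label{lem-level}
Let $\Gamma\subset\R^n$ be a nonempty Borel set in which every pair $x,x'$ satisfies~\eqref{signs} for some $z$. Let $\mathcal D=\A'\Gamma$.
\begin{enumerate}
\item There is a $\kappa$-Lipschitz map $u:\R^k\to\R^m$ such that $\Gamma=\xi(\mathcal D)$, where $\xi(v)=\A^tu(v)+\A'^tv$.
\item For each basis $S$, the map $x\mapsto x_\Sb$ is injective on $\Gamma$.
\item The Jacobian matrix $\xi'(v)$ is admissible for almost every $v\in\mathcal D$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) For $x,x'\in\Gamma$, condition~\eqref{signs} says that $d=x-x'=\Lam\A'^te$ for some $e\in\R^k$ and some positive diagonal $\Lam$. The matrix $\M=\Lam\A'^t(\A'\Lam\A'^t)^{-1}$ is admissible, since $\A'\M=\I_k$ and $\det\M_\Sb$ is a positive multiple of $\det\A'_\Sb$. Moreover $d=\M\A'd$. Lemma~\ref{lem-adm} gives $\|\A d\|\le\kappa\|\A'd\|$.

Hence $\A x$ is a $\kappa$-Lipschitz function of $\A'x$ on $\Gamma$. Extend this function to $\R^k$. The set $\mathcal D$ is Borel, being an injective continuous image of a Borel set.

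2) If $x_\Sb=x'_\Sb$, then $z_\Sb=0$ in~\eqref{signs}. So $\A_Sz_S=0$, whence $z=0$ and $x=x'$.

3) Let $v\in\mathcal D$ be a point of density one at which $\xi$ is differentiable, and put $\M=\xi'(v)$. Clearly $\A'\M=\I_k$.

Fix $e\in\R^k$. By density, there are $v_i\in\mathcal D$ and $t_i\downarrow0$ with $(v_i-v)/t_i\to e$. Then $d=\M e$ is the limit of $(\xi(v_i)-\xi(v))/t_i$. Applying~\eqref{signs} for one large $i$ gives $z\in\ker\A$ with $z_jd_j>0$ whenever $d_j\ne0$. Since $\ker\A'$ is orthogonal to $z$, it follows that
\begin{equation}\label{key}
\left.\begin{array}{l}\A'c=0,\\ c_jd_j>0\text{ whenever }c_j\neq0\end{array}\right\}\ \Longrightarrow\ c=0.
\end{equation}
This holds for every $d$ in the range of $\M$.

Let $\Lam=\diag(\lambda_1,\ldots,\lambda_n)$ be positive. If $\A'\Lam\M e=0$, then~\eqref{key} with $c=\Lam\M e$ gives $\M e=0$, so $e=0$. Thus the polynomial
\[
\det(\A'\Lam\M)=\sum_S\det\A'_\Sb\,\det\M_\Sb\prod_{j\in\Sb}\lambda_j
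\]
never vanishes for positive $\Lam$. It equals $1$ at $\Lam=\I_n$, so it stays positive. Taking $\lambda_j=t\to\infty$ on $\Sb$ and $\lambda_j=1$ on $S$ shows that each coefficient is nonnegative.

Finally, suppose that $S$ is not a basis. By~\eqref{jacobi} there is a nonzero $c\in\ker\A'$ supported in $\Sb$. If $\M_\Sb$ were invertible, some $d=\M e$ would agree with $c$ on $\Sb$, contradicting~\eqref{key}.
\end{IEEEproof}

\subsection{Change variables on a level set}

\begin{lemma}\label{lem-dens}
In the setting of Lemma~\ref{lem-level}, let $\mu$ be a probability measure carried by $\Gamma$. Suppose that for each basis $S$ the law of $x_\Sb$ under $\mu$ has a density $p_S$. Then the law of $v=\A'x$ has a density $q$, and for $\mu$-almost every $x$,
\begin{equation}\label{rS}
r_S\bigl(\xi'(v)\bigr)=\sqrt{w_S}\;\frac{q(v)}{p_S(x_\Sb)}>0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The map $\pi(v)=\xi(v)_\Sb$ is Lipschitz, and it is injective on $\mathcal D$ by Lemma~\ref{lem-level}. For a Borel set $H\subset\mathcal D$ we therefore have
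\begin{align*}
\mu\{\A'x\in H\}&=\mu\{x_\Sb\in\pi(H)\}\\
&=\int_Hp_S(\pi(v))\,|\xi'(v)_\Sb|\,dv .
\end{align*}
So, for every basis $S$, the integrand is a version on $\mathcal D$ of the density $q$ of $v$. Since $0<q(v)<\infty$ for $\mu$-almost every $x$, we obtain~\eqref{rS}.
\end{IEEEproof}

\subsection{Condition on the mixture}

For almost every $y$, the conditional law of $G$ given $W=y$ is carried by the level set $\{F\circ T=y\}$, which satisfies the hypothesis of Lemma~\ref{lem-level}. Since $I(W;G_\Sb)<\infty$, there are conditional densities $p_S(\cdot|y)$ of $G_\Sb$. By Lemma~\ref{lem-dens}, there is also a conditional density $q(\cdot|y)$ of $V$. Choose jointly measurable versions, and define
\begin{equation}\label{R}
R_S=\sqrt{w_S}\;\frac{q(V|W)}{p_S(G_\Sb|W)} .
\end{equation}
By Lemmas~\ref{lem-adm}--\ref{lem-dens}, $R=(R_S)_S$ is a.s.\ a probability vector with positive entries.

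Let $\varphi$ be the standard normal density on $\R^k$. Consider the information densities
\[
\imath_S=\log\frac{p_S(G_\Sb|W)}{\varphi(G_\Sb)},\qquad \imath=\log\frac{q(V|W)}{\varphi(V)}.
\]
Their means are $I(W;X_\Sb)$ and $I(W;V)$, and their negative parts are integrable. From~\eqref{R},
\begin{equation}\label{pointwise}
\log\frac{w_S}{R_S}+\imath=\imath_S+\tfrac12\log w_S+\tfrac12\bigl(\|V\|^2-\|G_\Sb\|^2\bigr).
\end{equation}
The right side is integrable, and $\E\|V\|^2=\E\|G_\Sb\|^2=k$. Multiplying by $w_S$, summing and taking expectations, we obtain the identity
\begin{equation}\label{identity}
\delta_\A(W)=I(W;V)+\E\,D(w\|R).
\end{equation}
Both terms are nonnegative, which proves Theorem~\ref{thm-ineq}.

\subsection{Return to differential entropies}

\begin{corollary}\label{cor-h}
Suppose in addition that the sources have finite entropies, that $\Omega$ is open, and that $F$ is $C^1$. Let $J_S=|\partial F/\partial x_S|$, and assume that $\log J_S(X)$ is integrable for every basis $S$. With $\B=\A\diag(\sigma_1,\ldots,\sigma_n)$,
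\begin{equation}\label{nlmepi}
h\bigl(F(X)\bigr)\ge h(\A X^*)+\sum_Sw_S(\B)\,\E\log\frac{J_S(X)}{|\A_S|},
\end{equation}
and the difference between the two sides is $\delta_\B(W)$.
\end{corollary}
\begin{IEEEproof}
For a basis $S$ and fixed $x_\Sb$, the map $x_S\mapsto F(x)$ is injective, as in part~2) of Lemma~\ref{lem-level}. A change of variables shows that $W$ has a conditional density given $X_\Sb$, whose logarithm is integrable, and that
\begin{equation}\label{hcond}
h(W|X_\Sb)=\sum_{j\in S}h(X_j)+\E\log J_S(X).
\end{equation}
An information density has an integrable negative part. Hence $h(W)$ exists in $(-\infty,\infty]$ and equals $h(W|X_\Sb)+I(W;X_\Sb)$.

Now use $h(X_j)=\frac12\log(2\pi e\sigma_j^2)$, $|\B_S|=|\A_S|\prod_{j\in S}\sigma_j$ and $h(\A X^*)=\frac12\log\bigl((2\pi e)^m|\B\B^t|\bigr)$. They give
\begin{multline*}
I(W;X_\Sb)+\tfrac12\log w_S(\B)\\=h(W)-h(\A X^*)-\E\log\frac{J_S(X)}{|\A_S|}.
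\end{multline*}
Average with the weights $w_S(\B)$ and apply Theorem~\ref{thm-ineq} to $\B$, which Remark~\ref{rem-inv} allows.
\end{IEEEproof}

For $F(x)=\A x$, the sum in~\eqref{nlmepi} vanishes and we recover~\eqref{mepi}.

\section{The Equality Case}\label{sec-eq}

Recall that $G$ is the vector of normal scores of the sources. For $\A$ not necessarily normalized, put $U=(\A\A^t)^{-1/2}\A G$.

\begin{theorem}\label{thm-eq}
Let the sources be independent and without atoms, and let $W=F(X)$ with $F$ an $\A$-monotone map.
\begin{enumerate}
\item $\delta_\A(W)=0$ if and only if $W=\psi(\A G)$ a.s.\ for some Borel map $\psi$. In that case $\A G$ is also a.s.\ a function of $W$.
\item In all cases,
\begin{equation}\label{stab}
\E\bigl\|U-\E[U|W]\bigr\|^2\le\frac{8m}{w_{\min}}\,\delta_\A(W).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We keep the notation of Section~\ref{sec-proof} and start with~2), where we may assume $\delta_\A(W)<\infty$.

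Fix a value $y$ of $W$ outside a null set. Let $\nu$ be the conditional law of $V$, with density $q$. Let $\gamma$ be the standard normal law on $\R^k$, and put $\Delta=D(\nu\|\gamma)$. Given $W=y$ we have $U=u(V)$, where $u$ is the map of Lemma~\ref{lem-level}.

Put $a(v)=\|u'(v)\|^2$. Since $u$ is $\kappa$-Lipschitz, $a\le m\kappa^2$ almost everywhere on $\R^k$. Since $u'=\A\xi'$, Lemmas~\ref{lem-adm}--\ref{lem-dens} give
\begin{equation}\label{s1}
\int a\,d\nu\le\kappa^2\,\E\bigl[D(w\|R)\,\big|\,W=y\bigr].
\end{equation}
We have $\varphi\le2q+2(\sqrt\varphi-\sqrt q)^2$, and $\int(\sqrt\varphi-\sqrt q)^2\le\Delta$. Let $\bar u=\int u\,d\gamma$. The Gaussian Poincar\'e inequality~\cite{BLM} then yields
\begin{equation}\label{s2}
\int\|u-\bar u\|^2d\gamma\le\int a\,d\gamma\le2\int a\,d\nu+2m\kappa^2\Delta .
\end{equation}
By Talagrand's inequality~\cite{Talagrand}, $\nu$ and $\gamma$ have a coupling with mean-square distance at most $2\Delta$. Since $u$ is $\kappa$-Lipschitz,
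\begin{equation}\label{s3}
\int\|u-\bar u\|^2d\nu\le2\int\|u-\bar u\|^2d\gamma+4\kappa^2\Delta .
\end{equation}
The left side of~\eqref{s3} is at least the total conditional variance of $U$. By~\eqref{s1}--\eqref{s3}, that variance is at most
\[
4\kappa^2\,\E\bigl[D(w\|R)\,\big|\,W=y\bigr]+4(m+1)\kappa^2\Delta .
\]
The average of $\Delta$ over $y$ is $I(W;V)$. Averaging and using~\eqref{identity} gives~\eqref{stab}.

For~1), suppose that $\delta_\A(W)=0$. By~\eqref{stab}, $U$ is a.s.\ a function of $W$. By~\eqref{identity}, $V$ is independent of $W$, hence of $(W,U)$. Extend $F$ by zero outside $\Omega$. Then
\[
W=F\bigl(T(\A^tU+\A'^tV)\bigr)\quad\text{a.s.}
\]
By Fubini's theorem, this remains true when $V$ is replaced by a suitable constant. So $W$ is a.s.\ a function of $U$.

Conversely, if $W=\psi(\A G)$, the data processing inequality gives
\begin{equation}\label{gaussinfo}
I(W;G_\Sb)\le I(\A G;G_\Sb)=-\tfrac12\log w_S .
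\end{equation}
Thus $\delta_\A(W)\le0$, and Theorem~\ref{thm-ineq} forces equality.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm-ineq} is sharp for \emph{every} choice of source laws, since $W=\A G$ is an $\A$-monotone function of $X$ on $\Omega=T(\R^n)$. On the other hand, a mixture that cannot be made linear by changing variables at its inputs and output has a strictly positive deficit.
\end{remark}

\begin{remark}
The exponent of the deficit in~\eqref{stab} is optimal. Take standard normal sources, $\A=(1,1)$, and $W=X_1\cos(\frac\pi4+\theta)+X_2\sin(\frac\pi4+\theta)$ with $|\theta|<\frac\pi4$. The left side is $\sin^2\theta$ and $\delta_\A(W)=-\frac12\log\cos2\theta$. Both are equivalent to $\theta^2$ as $\theta\to0$.
\end{remark}

For linear mixtures, Theorem~\ref{thm-eq} gives the condition of~\cite{RZ}, without the regularity assumed there or the second moments assumed in~\cite{ACZ}.

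\begin{corollary}\label{cor-lin}
For independent real sources with finite entropies, equality holds in~\eqref{mepi} if and only if every present, unrecoverable source is normal.
\end{corollary}
\begin{IEEEproof}
Let $\B$ be as in Corollary~\ref{cor-h}. By that corollary and Theorem~\ref{thm-eq}, equality holds if and only if $\A T(G)$ is a.s.\ a function of $\B G$. Note that $X_j$ is recoverable exactly when $z_j=0$ for all $z\in\ker\B$.

Suppose that equality holds, and let $X_j$ be present and unrecoverable. Given $t\in\R$, choose $z\in\ker\B$ with $z_j=t$. Translations preserve Lebesgue null sets, so $\A T(G+z)=\A T(G)$ a.s. In terms of the columns $a_i$ of $\A$,
\[
\sum_ia_i\bigl(T_i(G_i+z_i)-T_i(G_i)\bigr)=0\quad\text{a.s.}
\]
The terms are independent, so each is a.s.\ constant. As $a_j\neq0$, the function $g\mapsto T_j(g+t)-T_j(g)$ is constant almost everywhere, and hence everywhere by left-continuity. Thus $T_j-T_j(0)$ is additive and increasing, hence linear. So $X_j$ is normal.

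Conversely, suppose that all such sources are normal, so that $T_j(g)=T_j(0)+\sigma_jg$ for each of them. For $z\in\ker\B$, the other sources have $a_j=0$ or $z_j=0$. Hence $\A T(g+z)-\A T(g)=\B z=0$ for all $g$, and $\A T(g)$ is a function of $\B g$.
\end{IEEEproof}

\section{Extension to Sums of Entropy Powers}\label{sec-sum}

By Cauchy--Binet, \eqref{mepi} is equivalent to
\begin{equation}\label{sumform}
e^{2h(W)}\ge\sum_Se^{2h(W|X_\Sb)}
\end{equation}
for $W=\A X$. We now obtain this form for nonlinear mixtures when $\A$ is totally unimodular, that is, when all its minors are $0$ or $\pm1$. Incidence matrices of directed graphs, with dependent rows removed, are examples. For $m=1$ and $m=n-1$, every matrix becomes totally unimodular after row operations and a positive scaling of the columns, so these two cases are covered by Remark~\ref{rem-inv}.

We need the following theorem of Brylawski and Lucas~\cite{BL}; see also~\cite[Ch.~6]{Oxley}.

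\begin{lemma}[Unique representability]\label{lem-BL}
Let $\A$ be totally unimodular of rank $m$. Every real $m\times n$ matrix with the same bases as $\A$ has the form $\Lm\A\Del$, with $\Lm$ invertible and $\Del$ invertible and diagonal.
\end{lemma}

\begin{theorem}\label{thm-sum}
In the setting of Theorem~\ref{thm-eq}, let $\A$ be totally unimodular, and let $I_S=I(W;X_\Sb)$ be finite for every basis $S$. Then
\begin{equation}\label{infosum}
\sum_Se^{-2I_S}\le1 .
\end{equation}
Equality holds if and only if $W$ is a.s.\ a function of $\A\Lam G$ for some positive diagonal matrix $\Lam$.
\end{theorem}
\begin{IEEEproof}
The conclusion of Lemma~\ref{lem-BL} is unaffected by normalizing the rows of $\A$, so we use the notation of Section~\ref{sec-proof}.

Almost surely, the matrix $\M=\xi'(V)$ of the level set of $W$ is admissible and all $R_S$ are positive. So $\M_\Sb$ is invertible exactly when $S$ is a basis. Let $\widetilde\A$ be an $m\times n$ matrix whose null space is the range of $\M$. Its minors $|\widetilde\A_S|$ are proportional to the $|\M_\Sb|$, so it has the same bases as $\A$.

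By Lemma~\ref{lem-BL}, $|\M_\Sb|$ is proportional to $\sqrt{w_S}\prod_{j\in S}|\Delta_j|$, where the $\Delta_j$ are the diagonal entries of $\Del$. Since $R_S=\sqrt{w_S}\,|\M_\Sb|$, the random vector $(\log(R_S/w_S))_S$ a.s.\ belongs to the fixed linear space
\[
\mathcal L=\Bigl\{\Bigl(\alpha+\sum_{j\in S}\beta_j\Bigr)_S:\ \alpha\in\R,\ \beta\in\R^n\Bigr\}.
\]
By~\eqref{identity}, $I(W;V)$ is finite. By~\eqref{pointwise}, this random vector is therefore integrable, with mean
\[
\bigl(I(W;V)-I_S-\tfrac12\log w_S\bigr)_S .
\]
The mean also lies in $\mathcal L$. Hence there is $\beta\in\R^n$ such that $e^{-I_S}$ is proportional to $\sqrt{w_S}\prod_{j\in S}e^{\beta_j}$.

Put $\B=\A\diag(e^{\beta_1},\ldots,e^{\beta_n})$ and $s=\sum_Se^{-2I_S}$. Then $w_S(\B)=e^{-2I_S}/s$, and~\eqref{deficit} gives
\begin{equation}
\delta_\B(W)=-\tfrac12\log s .
\end{equation}
Theorem~\ref{thm-ineq} yields $s\le1$. If $s=1$, then $W$ is a function of $\B G$ by Theorem~\ref{thm-eq}.

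Conversely, let $W$ be a function of $\A\Lam G$. By Theorem~\ref{thm-eq}, each of these two vectors determines the other. Then~\eqref{gaussinfo}, applied to $\A\Lam$, is an equality. So $e^{-2I_S}=w_S(\A\Lam)$ and $s=1$.
\end{IEEEproof}

For totally unimodular $\A$, \eqref{sumform} follows under the assumptions of Corollary~\ref{cor-h}: either $h(W)=\infty$, or all $I_S=h(W)-h(W|X_\Sb)$ are finite. For $m=1$, combining this with~\eqref{hcond} gives~\eqref{scalar}. By reversing the signs of some sources, \eqref{scalar} also holds when $F$ is strictly decreasing in some variables and strictly increasing in the others.

For $n=2$, \eqref{infosum} shows that a function strictly increasing in each of two independent atomless sources carries at least half a bit of information about one of them. We do not know whether~\eqref{infosum} holds for nonlinear $F$ and every matrix $\A$.

\section{Application to Blind Source Extraction}

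Let the sources have unit variances and finite entropies, and write $N_j=N(X_j)\le1$. Minimum entropy extraction of one source looks for a linear combination $Z$ of the observations that minimizes the scale-invariant contrast
\begin{equation}
\mathcal C(Z)=N(Z)/\Var(Z).
\end{equation}
For linear mixing, this is justified by the EPI; see~\cite[Sec.~V]{RZ} and the references there.

Suppose now that the observations are a linear mixture of the sources plus a nonlinear distortion. After scaling, the output has the form
\begin{equation}\label{Z}
Z=\sum_{j=1}^na_jX_j+f(X),\qquad\sum_{j=1}^na_j^2=1 .
\end{equation}
The next result shows that a distortion with small derivatives cannot push the contrast much below that of the best source, whatever the source densities.

\begin{theorem}\label{thm-bse}
Assume that $f$ is $C^1$ on $\R^n$, with $|\partial_jf|\le\eta_j$ and $\eta=(\sum_j\eta_j^2)^{1/2}<1$. Put $b_j=\max(|a_j|-\eta_j,0)$. Then
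\begin{equation}\label{contrast}
\mathcal C(Z)\ge\frac{\sum_jN_jb_j^2}{(1+\eta)^2}\ge\Bigl(\frac{1-\eta}{1+\eta}\Bigr)^2\min_jN_j .
\end{equation}
If moreover $N_1<N_2\le\cdots\le N_n$ and $\mathcal C(Z)\le N_1+\varepsilon$ with $\varepsilon\ge0$, then
\begin{equation}\label{crosstalk}
\Bigl(\sum_{j\ge2}a_j^2\Bigr)^{1/2}\le\eta+\sqrt{\frac{4\eta N_1+(1+\eta)^2\varepsilon}{N_2-N_1}} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Since $|a_j|\le b_j+\eta_j$, we have $\|b\|\ge1-\eta>0$. Let $K=\{j:b_j>0\}$, and condition on the sources outside $K$. Then $Z$ is a $C^1$ function of the sources in $K$. Its $j$th partial derivative has the sign of $a_j$, and absolute value between $b_j$ and $|a_j|+\eta_j$.

By~\eqref{scalar}, or by a change of variable if $K$ has one element, the entropy power of $Z$ given any value of the other sources is at least $\sum_jN_jb_j^2$. Conditioning does not increase entropy, so $N(Z)\ge\sum_jN_jb_j^2$.

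Let $X^{(j)}$ be $X$ with its $j$th component replaced by an independent copy. The Efron--Stein inequality~\cite{BLM} gives
\[
\Var f(X)\le\tfrac12\sum_j\E\bigl(f(X)-f(X^{(j)})\bigr)^2\le\eta^2 .
\]
Hence $\Var(Z)\le(1+\eta)^2$, and~\eqref{contrast} follows.

Under the additional assumptions, \eqref{contrast} gives
\[
(1+\eta)^2(N_1+\varepsilon)\ge N_1(1-\eta)^2+(N_2-N_1)\sum_{j\ge2}b_j^2 .
\]
Solving for $\sum_{j\ge2}b_j^2$ and using $|a_j|\le b_j+\eta_j$ again yields~\eqref{crosstalk}.
\end{IEEEproof}

For $\eta=\varepsilon=0$, this is the classical fact that the minimum of the contrast extracts the least Gaussian source. For $\eta>0$, the bound on the interference depends on the source laws only through $N_1$ and $N_2$.

\end{document}
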